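# ON THE LIPSCHITZ CONTINUITY OF LOCAL MINIMA WHEN A CONE-CONSTRAINT REMAINS ACTIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $C^2$ perturbations of a cone-constrained program at a local minimizer which satisfies the Mangasarian-Fromovitz condition and, for every Lagrange multiplier, a second-order condition. Suppose that the perturbed minimizers converge to it and that the constraint stays active for all small parameters. We prove that the minimizer is then Lipschitz continuous on a whole neighbourhood of the nominal parameter, and continuously differentiable along $C^2$ curves in that neighbourhood. Neither strict complementarity nor a rank condition on the derivative of the cone-constraint is needed, and the multipliers may fail to satisfy any Hölder estimate. The result extends to nonlinear programs with a constant active set and to semidefinite programs with a slack matrix of constant rank.

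*AMS Subject Classification.* Primary 90C31; secondary 90C30, 90C22.

*Key words.* cone-constraint, active constraint, Lipschitz continuity, degeneracy, perturbation analysis.

## 1. Introduction

Let $S\subset\mathbb R^m$ be a closed convex cone having interior points, and let $f$, $g$, $h$ be $C^2$ mappings from $\mathbb R^n\times\mathbb R^p$ into $\mathbb R$, $\mathbb R^m$, $\mathbb R^s$. To a parameter $\alpha\in\mathbb R^p$ corresponds the problem

$$(P_\alpha)\qquad\begin{cases}\text{minimize } f(x,\alpha),\\ \text{subject to}\\ \quad -g(x,\alpha)\in S,\\ \quad h(x,\alpha)=0.\end{cases}$$

Let $\overline x_\alpha$ be local minimizers of $(P_\alpha)$ which tend to a local minimizer $\overline x$ of $(P_0)$ as $\alpha\to0$.

For nonlinear programs, the estimate $\|\overline x_\alpha-\overline x\|=O(\|\alpha\|)$ follows from the Mangasarian-Fromovitz condition and a second-order condition imposed on every multiplier (see Robinson [20], Bonnans [2], Gfrerer-Klatte [8]). Hoa and Luu [12] considered this estimate for a general cone under an extra hypothesis: the constraint remains active, that is, $g(\overline x_\alpha,\alpha)=0$ for all small $\alpha$.

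The two-point estimate

$$\|\overline x_\alpha-\overline x_\beta\|\le C\|\alpha-\beta\|\qquad(\alpha,\beta\text{ near }0)\tag{1}$$

is more delicate. Robinson [20] showed that it can fail for a strongly convex quadratic program satisfying Slater's condition. For general perturbations, the standard sufficient conditions restrict the rank of the constraint derivatives. They require linear independence or nondegeneracy (Robinson [19], Sun [22]), or a constant rank condition (Liu [15], Ralph-Dempe [18]; see also [1]). Without such conditions one has Hölder estimates of order $1/2$ (Gfrerer [7]). Continuous differentiability is obtained from nondegeneracy together with strict complementarity (Fiacco [6], Hang-Sarabi [11]). A recent survey is [16].

The hypothesis of Hoa and Luu suggests a question which does not seem to have been raised: *can (1) fail while the constraint remains active?* In Robinson's example both the rank of the gradients and the active set change, and one would like to know whether the first change suffices.

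We show that it does not, provided that the Mangasarian-Fromovitz condition holds and every multiplier satisfies a second-order condition. The reason can be seen in the scalar problem of minimizing $x^2/2$ subject to $b(\alpha)x=c(\alpha)$. Boundedness of the multiplier means that $|c|\le Cb^2$. Glaeser's inequality [9] for the nonnegative $C^2$ function $Cb^2+c$ gives $|c'|\le C'|b|$. Hence the derivative of the solution $c/b$ stays bounded near the zeros of $b$. The general result resembles Bronshtein's theorem on the roots of hyperbolic polynomials [4] and its $C^1$ refinement [5], [17], although we use neither of them.

Section 2 reduces the problem to equality constraints with bounded multipliers. It also shows that the multiplier estimate stated in [12] is not valid for general cones. Section 3 contains the main estimate, which is proved by comparing the variation of the solution, scale by scale, with the singular values of the constraint derivative. Section 4 gives the results for cone-constrained, semidefinite and nonlinear programs, with examples showing their limits.

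## 2. Perturbation of an Active Constraint

All spaces are Euclidean. We write $T^*$ for the adjoint of a linear map $T$, $S^*$ for the dual cone of $S$, and $\mathbb B(\alpha,\rho)$ for a closed ball. Put $f_0=f(\cdot,0)$, $g_0=g(\cdot,0)$ and $h_0=h(\cdot,0)$.

**Definition 2.1.** The *Mangasarian-Fromovitz condition* holds at $\overline x$ if $h_0'(\overline x)$ is onto and some $d_0\in\ker h_0'(\overline x)$ satisfies $g_0(\overline x)+g_0'(\overline x)d_0\in-\operatorname{int}S$.

Let $\Lambda_\alpha$ be the set of Lagrange multipliers at $\overline x_\alpha$. It consists of the pairs $(\lambda,\mu)\in S^*\times\mathbb R^s$ such that $\langle\lambda,g\rangle=0$ and $(f+\langle\lambda,g\rangle+\langle\mu,h\rangle)'_x=0$ at $(\overline x_\alpha,\alpha)$. Let $H_{(\lambda,\mu)}$ be the Hessian of $f_0+\langle\lambda,g_0\rangle+\langle\mu,h_0\rangle$ at $\overline x$. Our first two assumptions are as follows.

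**(A1)** The set $A\subset\mathbb R^p$ contains $0$. For $\alpha\in A$, the point $\overline x_\alpha$ is a local minimizer of $(P_\alpha)$, and $\overline x_\alpha\to\overline x=\overline x_0$ as $\alpha\to0$. The Mangasarian-Fromovitz condition holds at $\overline x$.

**(A2)** There is an embedded $C^2$ submanifold $\mathcal M$ of $\mathbb R^m$, contained in $-S$, such that $g(\overline x_\alpha,\alpha)\in\mathcal M$ for all $\alpha\in A$.

The activity hypothesis of [12] is the case $\mathcal M=\{0\}$. Near $\overline y=g_0(\overline x)$ write $\mathcal M=\varphi^{-1}(0)$, where $\varphi$ is $C^2$ and $\varphi'(\overline y)$ is onto. If $(\lambda,\mu)\in\Lambda_\alpha$, then $g(\overline x_\alpha,\alpha)$ maximizes $\langle\lambda,\cdot\rangle$ on $\mathcal M$. So, for small $\alpha$, there is a unique $\xi$ with $\lambda=\varphi'(g(\overline x_\alpha,\alpha))^*\xi$. We set

$$N=\{d\in\mathbb R^n:\ \varphi'(\overline y)g_0'(\overline x)d=0,\ h_0'(\overline x)d=0\}.$$

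**(A3)** For every $(\lambda,\mu)\in\Lambda_0$ and every $0\ne d\in N$,

$$\langle d,H_{(\lambda,\mu)}d\rangle+\langle\xi,\varphi''(\overline y)[g_0'(\overline x)d,\,g_0'(\overline x)d]\rangle>0.\tag{2}$$

The last term is nonnegative, by the second-order necessary condition for the maximum just mentioned. Thus (A3) holds whenever each $H_{(\lambda,\mu)}$ is positive definite on $N$.

We next isolate the properties that will be used. They involve no constraint qualification.

**Definition 2.2.** Let $\alpha_0\in A$, let $(x_\alpha,\nu_\alpha)$ be given for $\alpha\in A$, and put $z_\alpha=(x_\alpha,\alpha)$ and $\overline z=z_{\alpha_0}$. Let $F$ be a real-valued and $G$ a vector-valued $C^2$ function near $\overline z$, and put $\ell(z,\nu)=F(z)+\langle\nu,G(z)\rangle$. The family is *admissible at $\alpha_0$* for $(F,G)$ if

(i) $G(z_\alpha)=0$ and $\ell'_x(z_\alpha,\nu_\alpha)=0$ for $\alpha\in A$ near $\alpha_0$;

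(ii) $x_\alpha\to x_{\alpha_0}$ and $\nu_\alpha$ stays bounded as $\alpha\to\alpha_0$;

(iii) $\ell''_{xx}(\overline z,\nu)$ is positive definite on $\ker G'_x(\overline z)$ whenever $\nu=\lim\nu_{\alpha_k}$ for a sequence $\alpha_k\to\alpha_0$ in $A$, the constant sequence included.

If in addition $G'_x(\overline z)=0$, the family is said to be *in normal form*.

Derivatives of $\ell$ are always taken with respect to $z=(x,\alpha)$.

**Lemma 2.1.** *Assume* (A1)-(A3). *For small $\alpha\in A$, the sets $\Lambda_\alpha$ are nonempty and uniformly bounded. For any choice of $(\lambda_\alpha,\mu_\alpha)\in\Lambda_\alpha$, the family $(\overline x_\alpha,(\xi_\alpha,\mu_\alpha))$ is admissible at $0$ for $F=f$ and $G=(\varphi\circ g,h)$.*

**Proof.** The first assertion is standard, and we recall the argument. Since $\operatorname{int}S\neq\emptyset$, there is a Fritz John multiplier $(\lambda^0,\lambda,\mu)$ of norm one at each $\overline x_\alpha$ (see [3, Section 3.1]). Suppose that $\lambda^0\to0$ along some sequence of such multipliers with $\alpha\to0$. In the limit we get $(\lambda,\mu)\ne0$ with

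$$\lambda\in S^*,\qquad\langle\lambda,g_0(\overline x)\rangle=0,\qquad g_0'(\overline x)^*\lambda+h_0'(\overline x)^*\mu=0.$$

Then $\langle\lambda,g_0(\overline x)+g_0'(\overline x)d_0\rangle=0$. This forces $\lambda=0$ and then $\mu=0$, a contradiction. Hence $\lambda^0$ is bounded away from zero, which proves the first assertion.

Since $\varphi'(\overline y)$ is onto, $\xi_\alpha$ is bounded too. Limits of multipliers as $\alpha\to0$ belong to $\Lambda_0$. Finally, $\ker G'_x(\overline z)=N$, and $\ell''_{xx}(\overline z,(\xi,\mu))[d,d]$ is the left-hand side of (2). ∎

**Lemma 2.2.** *Let $(x_\alpha,\nu_\alpha)$ be admissible at $\alpha_0$. Then $x_\alpha=X(y_\alpha,\alpha)$ near $\alpha_0$, where $X$ is a $C^2$ map and $(y_\alpha,\nu_\alpha)$ is admissible and in normal form for the functions $F(X(y,\alpha),\alpha)$ and $G(X(y,\alpha),\alpha)$.*

**Proof.** Let $Y=\ker G'_x(\overline z)$, and let $\Pi$ be the orthogonal projection onto the range of $G'_x(\overline z)$. By the implicit function theorem, the solutions of $\Pi G(x,\alpha)=0$ near $\overline z$ are

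$$x=X(y,\alpha)=x_{\alpha_0}+y+\chi(y,\alpha)\qquad(y\in Y),$$

where $\chi$ is $C^2$ with values in $Y^\perp$, and both $\chi$ and $\chi'_y$ vanish at $(0,\alpha_0)$. Let $y_\alpha$ be the projection of $x_\alpha-x_{\alpha_0}$ on $Y$.

The new Lagrangian is $\ell(X(y,\alpha),\alpha,\nu)$, so (i) and (ii) are preserved. The derivative in $y$ of the new constraint at $(0,\alpha_0)$ is $G'_x(\overline z)|_Y=0$. Every $\nu$ in (iii) satisfies $\ell'_x(\overline z,\nu)=0$. Therefore the new Hessian in $y$ is the restriction of $\ell''_{xx}(\overline z,\nu)$ to $Y$, which gives (iii). ∎

Consider a family in normal form. By (ii), (iii) and compactness, there are $c>0$, a closed ball $Z$ about $\overline z$, and an open neighbourhood $U$ of $\alpha_0$ with the following properties. For $\alpha\in A\cap U$, condition (i) holds, $z_\alpha\in\operatorname{int}Z$, the $\nu_\alpha$ are uniformly bounded, and

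$$\ell''_{xx}(z,\nu_\alpha)\succeq cI\qquad(z\in Z).\tag{3}$$

For $\alpha,\beta\in A\cap U$ we shall use the notation

$$a=\beta-\alpha,\qquad d=x_\beta-x_\alpha,\qquad w=\nu_\beta-\nu_\alpha,\qquad\Delta=(d,a),$$

$$T=G'_x(z_\alpha),\qquad B=G'_\alpha(z_\alpha),\qquad z(\theta)=z_\alpha+\theta\Delta,$$

$$H=\int_0^1\ell''_{xx}(z(\theta),\nu_\beta)\,d\theta,\qquad J=\int_0^1\ell''_{x\alpha}(z(\theta),\nu_\beta)\,d\theta.$$

**Lemma 2.3.** *For a family in normal form and $\alpha,\beta\in A\cap U$,*

$$Td+Ba=-\int_0^1(1-\theta)\,G''(z(\theta))[\Delta,\Delta]\,d\theta,\tag{4}$$

$$Hd+T^*w=-Ja,\tag{5}$$

$$\int_0^1\ell''(z(\theta),\nu_\alpha+\theta w)[\Delta,\Delta]\,d\theta=\big(\ell'_\alpha(z_\beta,\nu_\beta)-\ell'_\alpha(z_\alpha,\nu_\alpha)\big)a.\tag{6}$$

*Moreover, there is a constant $M\ge\max\{1,\sup_Z\|G''_{xx}\|\}$, independent of $\alpha$ and $\beta$, such that*

$$\|w\|\le M,\qquad M^{-1}I\preceq H\preceq MI,\tag{7}$$

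*and such that the following holds for every $\varepsilon>0$. If*

$$\|\ell''_{x\alpha}(z(\theta),\nu)\|\le\varepsilon,\quad\|G''_{\alpha\alpha}(z(\theta))\|\le\varepsilon^2\qquad(0\le\theta\le1,\ \nu\in\{\nu_\alpha,\nu_\beta\}),\tag{8}$$

*then*

$$\|Hd+T^*w\|\le\varepsilon\|a\|,\qquad\|d\|^2\le M\big(|\langle w,Ba\rangle|+\varepsilon^2\|a\|^2\big).\tag{9}$$

**Proof.** Identity (4) is Taylor's formula for $G$. Identity (5) follows from $\ell'_x(z_\beta,\nu_\beta)=0$ and $\ell'_x(z_\alpha,\nu_\beta)=T^*w$.

Put $\psi_\nu(\theta)=\ell(z(\theta),\nu)$. Since $G$ vanishes at both ends of the segment, $\psi_\nu(1)-\psi_\nu(0)$ does not depend on $\nu$. Expanding at $0$ with $\nu=\nu_\alpha$, and at $1$ with $\nu=\nu_\beta$, we get

$$\psi'_{\nu_\alpha}(0)+\int_0^1(1-\theta)\psi''_{\nu_\alpha}\,d\theta=\psi'_{\nu_\beta}(1)-\int_0^1\theta\,\psi''_{\nu_\beta}\,d\theta.$$

This is (6).

The bounds (7) are clear, and the first inequality in (9) follows from (5). The right-hand side of (6) equals

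$$\langle w,Ba\rangle+\langle d,Ja\rangle+\int_0^1\ell''_{\alpha\alpha}(z(\theta),\nu_\beta)[a,a]\,d\theta.$$

The terms containing $F''_{\alpha\alpha}$ on the two sides of (6) cancel. Since $\ell$ is affine in $\nu$, (3) and (8) yield

$$c\|d\|^2\le\langle w,Ba\rangle+3\varepsilon\|d\|\|a\|+\tfrac12\|w\|\varepsilon^2\|a\|^2.$$

Young's inequality now gives the second inequality in (9), with $M$ independent of $\varepsilon$. ∎

Condition (8) always holds with a large constant $\varepsilon$. So (9) contains the familiar Hölder estimate $\|d\|\le C\|a\|^{1/2}$ for small $a$. In particular $x_\alpha$ is continuous on $A\cap U$. Together with (3), this shows that *the family is admissible at every point of $A\cap U$*.

**Discussion 2.1.** In [2] and [12] the stability of solutions is derived from that of multipliers. Theorem 3.1 of [12] asserts that, under the Mangasarian-Fromovitz condition, the ratio

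$$r_\alpha=\frac{\operatorname{dist}((\lambda_\alpha,\mu_\alpha),\Lambda_0)}{\|\overline x_\alpha-\overline x\|+\|\alpha\|}$$

is bounded for any cone. Lipschitz estimates are known to break down for nonpolyhedral cones (see [3, Example 4.54]), and activity does not restore this one.

Indeed, take any continuous function $\psi$ on $[-1,1]$, no equality constraints, and

$$S=\{y\in\mathbb R^4:\ y_1+ty_2+t^2y_3+\psi(t)y_4\ge0\ \text{ for all }|t|\le1\},$$

$$f(x,\alpha)=x_1+\alpha x_2+\alpha^2x_3+\|x\|^2,\qquad g(x,\alpha)=-(x_1,x_2,x_3,0).$$

Then $\overline x_\alpha=0$ for $|\alpha|\le1$, and (A1)-(A3) hold with $\mathcal M=\{0\}$ and $d_0=(1,0,0)$. A multiplier is an average of the vectors $(1,t,t^2,\psi(t))$ in which $t$ has mean $\alpha$ and variance zero. Hence $\Lambda_\alpha=\{(1,\alpha,\alpha^2,\psi(\alpha))\}$.

The multiplier can therefore be as irregular as any continuous function. For $\psi(t)=t^{1/3}$ we have $r_\alpha\to\infty$. (In [12], relation (16) is obtained for $k$ large depending on $\sigma$, but is used for $\sigma$ small depending on $k$.) In what follows, the multipliers are only required to be bounded.

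## 3. Relative Variation of Solutions

We need enough parameters around each point, at every scale. The following condition is the one which describes sets preserving Markov's inequality (Jonsson-Wallin [13]).

**Definition 3.1.** A set $A\subset\mathbb R^p$ is *$(\kappa,\rho)$-thick at* $\alpha\in A$ if, for every $t\in(0,\rho]$ and every unit vector $e$, some $\beta\in A\cap\mathbb B(\alpha,t)$ satisfies $|\langle e,\beta-\alpha\rangle|\ge\kappa t$. It is *thick near* $\alpha_0$ if this holds, with fixed $\kappa,\rho>0$, at all points of $A$ in a neighbourhood of $\alpha_0$.

A set containing $\mathbb B(\alpha,\rho)$ is $(1,\rho)$-thick at $\alpha$. A convex set with nonempty interior is thick near each of its points.

The next lemma is the main step. Its constant does not depend on the singular values of $T$.

**Lemma 3.1.** *Let $T:\mathbb R^n\to\mathbb R^k$ and $B:\mathbb R^p\to\mathbb R^k$ be linear, and let $M\ge1$, $\varepsilon>0$, $\eta=1/(8M^2)$. Let $D\subset\mathbb B(0,\rho)$ be $(\kappa,\rho)$-thick at $0$. Suppose that to each $a\in D$ correspond vectors $d=d(a)$, $w=w(a)$ and a symmetric matrix $H=H(a)$ which satisfy* (7), (9) *and*

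$$|\langle u,Td+Ba\rangle|\le M\|u\|(\|d\|+\varepsilon\|a\|)^2+\eta\|T^*u\|\|d\|\qquad(\forall\,u\in\mathbb R^k).\tag{10}$$

*Assume that $K_0=\varepsilon+\rho^{-1}\sup_D\|d\|$ is finite. Then*

$$\|d(a)\|\le CK_0\|a\|\quad(\forall\,a\in D),\qquad\|B^*u\|\le CK_0\|T^*u\|\quad(\forall\,u\in\mathbb R^k),\tag{11}$$

*where $C$ depends only on $M$, $\kappa$ and $n$.*

**Proof.** The letter $C$ denotes various constants depending only on $M,\kappa,n$. For $0<t\le\rho$ put

$$\omega(t)=\varepsilon t+\sup\{\|d(a)\|:a\in D,\ \|a\|\le t\},\qquad K(t)=\omega(t)/t.$$

The function $\omega$ is positive and nondecreasing, $K(t)\ge\varepsilon$, and $K(\rho)=K_0$. We shall bound $K(t)$ by $CK(\rho)$.

*Step 1: a bound for $B$.* Given $u$ and $t$, choose $a\in D$ with $\|a\|\le t$ and $|\langle B^*u,a\rangle|\ge\kappa t\|B^*u\|$. By (10),

$$\kappa t\|B^*u\|\le2\|T^*u\|\,\omega(t)+M\|u\|\,\omega(t)^2.$$

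Hence

$$\|B^*u\|\le CK(t)\big(\|T^*u\|+\omega(t)\|u\|\big).\tag{12}$$

*Step 2: comparison of two arbitrary scales.* Let $0<\tau\le t\le\rho$ and $\|a\|\le\tau$. By (7) and (9), $\|T^*w\|\le M\omega(t)$ and $\|w\|\le M$. So (12) gives $\|B^*w\|\le CK(t)\omega(t)$. Also $\varepsilon^2\tau^2\le\tau K(t)\omega(t)$. The second inequality in (9) therefore yields $\omega(\tau)^2\le C\tau K(t)\omega(t)$, that is,

$$K(\tau)\le C\,\frac{\omega(t)}{\omega(\tau)}\,K(t).\tag{13}$$

*Step 3: comparison between singular values.* Put $R=12M^3$. Let $0<\tau\le t\le\rho$, and suppose that $T$ has no singular value in $[\omega(\tau)/R,\ R\omega(t)]$. We claim that

$$K(\tau)\le CK(t).\tag{14}$$

Let $Y_1$ be spanned by the eigenvectors of $T^*T$ with eigenvalues greater than $R^2\omega(t)^2$, and let $Y_2=Y_1^\perp$. For $\|a\|\le\tau$ write $d=d_1+d_2$ with $d_i\in Y_i$. By our supposition, $\|Td_2\|\le\omega(\tau)\|d_2\|/R$.

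There is a vector $u$ with $T^*u=d_1$ and $\|u\|\le\|d_1\|/(R\omega(t))$. Since $\langle u,Td\rangle=\|d_1\|^2$, (10) gives

$$\|d_1\|^2\le\tau\|B^*u\|+M\|u\|\,\omega(\tau)^2+\eta\|d_1\|\,\omega(\tau).$$

Using (12) and $\omega(\tau)\le\omega(t)$, we obtain

$$\|d_1\|\le C\tau K(t)+(M/R+\eta)\,\omega(\tau).$$

Next, take the scalar product of $Hd+T^*w$ with $d_2$. By (7) and (9),

$$M^{-1}\|d_2\|^2\le M\|d_1\|\|d_2\|+M\|Td_2\|+\varepsilon\tau\|d_2\|,$$

so that

$$\|d_2\|\le M^2\|d_1\|+M^2\omega(\tau)/R+M\varepsilon\tau.$$

Adding these bounds, taking the supremum over $a$, and using $\varepsilon\le K(t)$, we arrive at

$$\omega(\tau)\le C\tau K(t)+\Big(\frac{3M^3}{R}+2M^2\eta\Big)\omega(\tau)=C\tau K(t)+\tfrac12\omega(\tau).$$

This proves (14).

*Step 4: passage through all scales.* For each nonzero singular value $\sigma_i$ of $T$ put $W_i=[\sigma_i/R,\ R\sigma_i]$. The endpoints of these intervals divide $(0,\infty)$ into at most $4n+1$ cells, each a point or an open interval. Every cell either lies in some $W_i$ or meets none of them.

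Let $\tau\le t$, and suppose that $\omega(\tau)$ and $\omega(t)$ are in the same cell. For a cell of the first kind, $\omega(t)/\omega(\tau)\le R^2$, and we apply (13). For a cell of the second kind, the supposition of Step 3 holds. In both cases $K(\tau)\le C_0K(t)$, with a constant $C_0\ge1$ depending only on $M,\kappa,n$.

Now put $t_j=2^{-j}\rho$. The sequence $\omega(t_j)$ is monotone. So the indices fall into at most $4n+1$ blocks of consecutive integers, on each of which $\omega(t_j)$ stays in one cell. To pass from one block to the next we use $K(t_{j+1})\le2K(t_j)$, which follows from the monotonicity of $\omega$. Consequently

$$K(t_j)\le(2C_0)^{4n+1}K(\rho)\qquad(\forall\,j).$$

Since $K(t)\le2K(t_j)$ on $[t_{j+1},t_j]$, the first inequality in (11) follows. In particular $\omega(t)\to0$ as $t\to0$, and (12) gives the second. ∎

**Remark 3.1.** The dependence on $n$ cannot be removed. Let $\psi$ be smooth and supported in $[-1,1]$, with $\psi(t)=t$ for $|t|\le1/2$ and $0\le\psi(t)/t\le1$. For $p=1$ and $\sigma_j=4^{-j}$, take

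$$T=\operatorname{diag}(\sigma_j),\quad B=-(\sigma_j)_j,\quad H=I,\quad d_j(a)=\sigma_j\psi(a/\sigma_j),\quad w_j(a)=-\psi(a/\sigma_j).$$

The functions $\psi''(a/\sigma_j)$ have disjoint supports, $\|w\|^2\le2$, and $\|d\|^2\le\langle w,Ba\rangle$. So the hypotheses hold on $D=[-1,1]$ with $M$, $\varepsilon$, $K_0$ bounded independently of $n$. However, $\|d'(0)\|=\sqrt n$.

**Theorem 3.1.** *Let $(x_\alpha,\nu_\alpha)$ be admissible at $\alpha_0$, and let $\kappa>0$. There are $\delta,C>0$ with the following property. If $\alpha\in A\cap\mathbb B(\alpha_0,\delta)$, $0<\rho\le\delta$, and $A$ is $(\kappa,\rho)$-thick at $\alpha$, then*

$$\|x_\beta-x_\alpha\|\le C\rho^{-1/2}\|\beta-\alpha\|\qquad(\forall\,\beta\in A\cap\mathbb B(\alpha,\rho)).\tag{15}$$

*If $A$ is thick near $\alpha_0$, then $x_\alpha$ and $\ell'_\alpha(z_\alpha,\nu_\alpha)$ are Lipschitz functions of $\alpha\in A$ near $\alpha_0$, and $v(\alpha)=F(z_\alpha)$ satisfies there*

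$$v(\beta)-v(\alpha)=\ell'_\alpha(z_\alpha,\nu_\alpha)(\beta-\alpha)+O(\|\beta-\alpha\|^2).\tag{16}$$

**Proof.** We may assume normal form, because the map $X$ of Lemma 2.2 is Lipschitz and the reduction changes neither $v$ nor $\ell'_\alpha(z_\alpha,\nu_\alpha)$. Choose $\delta\le1$ with $\mathbb B(\alpha_0,2\delta)\subset U$. Fix $\varepsilon$ so large that (8) always holds and $\|G''_{x\alpha}\|\le\varepsilon$ on $Z$. By (4),

$$\|Td+Ba\|\le M(\|d\|+\varepsilon\|a\|)^2.$$

So Lemma 3.1 applies to $D=(A-\alpha)\cap\mathbb B(0,\rho)$. The Hölder estimate following Lemma 2.3 gives $K_0\le C\rho^{-1/2}$, and (15) follows.

If $A$ is thick near $\alpha_0$, we keep $\kappa$ and $\rho$ fixed and conclude that $x_\alpha$ is Lipschitz. Furthermore,

$$\ell'_\alpha(z_\beta,\nu_\beta)-\ell'_\alpha(z_\alpha,\nu_\alpha)=B^*w+O(\|\Delta\|),$$

and (11) and (9) give $\|B^*w\|\le C\|T^*w\|\le C'\|a\|$. Finally, (16) is Taylor's formula for $\ell(\cdot,\nu_\alpha)$. ∎

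With one parameter more can be said. Here we use the last term in (10), and the fact that the constant in Lemma 3.1 does not depend on $\varepsilon$.

**Theorem 3.2.** *Let $A\subset\mathbb R$ be a nondegenerate interval, and let $(x_\alpha,\nu_\alpha)$ be admissible at $\alpha_0$. Then $x_\alpha$ is of class $C^1$ and $v(\alpha)=F(z_\alpha)$ is of class $C^2$ on $A$ near $\alpha_0$. At an endpoint, derivatives are one-sided.*

**Proof.** Assume that $\alpha_0=0$ and that the family is in normal form. By Theorem 3.1, $x_\alpha$ is Lipschitz and $v'(\alpha)=\ell'_\alpha(z_\alpha,\nu_\alpha)$ near $0$.

*Step 1: existence of the derivatives.* We use (4)-(6) with $\alpha=0$. Then $T=0$, so (4) and the Lipschitz property give $B=0$. Let $\beta_k\to0$, $\beta_k\ne0$, be any sequence in $A$ for which

$$(x_{\beta_k}-x_0)/\beta_k\to e,\qquad\nu_{\beta_k}\to\nu.$$

Every sequence tending to $0$ has such a subsequence. Dividing (4) by $\beta_k^2$ and (5) by $\beta_k$, we get

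$$G''(\overline z)[(e,1),(e,1)]=0,\qquad\ell''_{xx}(\overline z,\nu)e+\ell''_{x\alpha}(\overline z,\nu)=0.\tag{17}$$

By (3) and the second equation, $e$ is the unique minimizer of the quadratic function $y\mapsto\ell''(\overline z,\nu)[(y,1),(y,1)]$. By the first equation, $e$ belongs to

$$Q=\{y:\ G''(\overline z)[(y,1),(y,1)]=0\}.$$

On $Q$ this quadratic function equals $F''(\overline z)[(y,1),(y,1)]$. So $e$ is the unique minimizer on $Q$ of a function which does not depend on the sequence. Hence $x_\alpha$ has a derivative $\dot x_0=e$ at $0$. (Auxiliary quadratic problems of this kind are classical; see Shapiro [21].) Dividing (6) by $\beta_k^2$ and using $e\in Q$, we also see that $v''(0)$ exists and equals $\ell''(\overline z,\nu_0)[(e,1),(e,1)]$.

The family is admissible at every nearby $\alpha\in A$, so Lemma 2.2 and the preceding argument apply there as well. Thus $\dot x_\alpha$ and $v''(\alpha)$ exist, and

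$$v''(\alpha)=\ell''(z_\alpha,\nu_\alpha)[(\dot x_\alpha,1),(\dot x_\alpha,1)].\tag{18}$$

The right-hand side is unaffected by the reduction of Lemma 2.2, since $\ell'_x(z_\alpha,\nu_\alpha)=0$.

*Step 2: continuity of the derivatives.* As any nearby point can serve as the base point, it suffices to prove continuity at $0$. Replacing the variable $x$ by $x-x_0-\alpha\dot x_0$, we may assume that $x_\alpha=o(\alpha)$. Let $M$ be the constant of Lemma 2.3 in these variables, and let $\eta=1/(8M^2)$. By (17) with $e=0$,

$$G''_{\alpha\alpha}(\overline z)=0,\qquad\ell''_{x\alpha}(\overline z,\nu_\beta)\to0\quad\text{as }\beta\to0,\ \beta\ne0.$$

Since $G'_x(\overline z)=0$ and $x_\alpha=o(\alpha)$, we also have $\alpha^{-1}G'_x(z_\alpha)\to G''_{x\alpha}(\overline z)$.

For small $\alpha\in A\setminus\{0\}$ put $\rho=\eta|\alpha|$ and $D=[-\rho,\rho]$. Then $\alpha+D\subset A\setminus\{0\}$. By the relations just obtained and the continuity of second derivatives, there are numbers $\varepsilon=\varepsilon(\alpha)>0$, tending to $0$ with $\alpha$, such that for all $\beta\in\alpha+D$ condition (8) holds and

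$$\|G''_{x\alpha}(z(\theta))-\alpha^{-1}T\|\le\varepsilon\qquad(0\le\theta\le1).$$

Hence (4) gives

$$\Big\|Td+Ba+\frac a\alpha\,Td\Big\|\le M(\|d\|+\varepsilon|a|)^2.$$

As $|a/\alpha|\le\eta$, this implies (10). Lemma 3.1, with $\kappa=1$, now yields

$$\|\dot x_\alpha\|\le C\Big(\varepsilon(\alpha)+\frac1{\eta|\alpha|}\sup_{\beta\in\alpha+D}\|x_\beta-x_\alpha\|\Big),$$

with $C$ independent of $\alpha$. The right-hand side tends to $0$, because $x_\beta=o(\beta)$. Thus $\dot x_\alpha\to0=\dot x_0$. By (18), the boundedness of $\nu_\alpha$, and $G''_{\alpha\alpha}(\overline z)=0$, we conclude that $v''(\alpha)\to F''_{\alpha\alpha}(\overline z)=v''(0)$. ∎

## 4. Regularity of Solutions

We return to $(P_\alpha)$ and put $v(\alpha)=f(\overline x_\alpha,\alpha)$. The following theorem answers the question of the Introduction.

**Theorem 4.1.** *Let $f,g,h$ be of class $C^2$, and assume* (A1)-(A3). *Then there is an open neighbourhood $V$ of $0$ for which the following conclusions hold.*

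(i) *If $A$ is thick near $0$, in particular if $A$ is a neighbourhood of $0$, then $\overline x_\alpha$ is Lipschitz on $A\cap V$.*

(ii) *If $A$ is a neighbourhood of $0$, then $v$ has a Lipschitz gradient on $V$, and*

$$v'(\alpha)=(f+\langle\lambda,g\rangle+\langle\mu,h\rangle)'_\alpha(\overline x_\alpha,\alpha)\qquad(\forall\,(\lambda,\mu)\in\Lambda_\alpha).$$

(iii) *For every $C^2$ curve $t\mapsto\alpha(t)$ in $A\cap V$, the path $\overline x_{\alpha(t)}$ is of class $C^1$ and $v(\alpha(t))$ is of class $C^2$.*

**Proof.** Assertions (i) and (ii) follow from Lemma 2.1 and Theorem 3.1. The gradient formula holds for every multiplier because the expansion (16) does.

For (iii), pass to normal form and take $V\subset U$. By (3) and the continuity of the solutions on $A\cap U$, the family obtained by substituting $\alpha=\alpha(t)$ is admissible at every $t$. It remains to apply Theorem 3.2. ∎

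**Remark 4.1.** Theorem 4.2 of [12] assumes (A1) and (A2), with $A$ a neighbourhood of $0$ and $\mathcal M=\{0\}$. It also assumes that every $H_{(\lambda,\mu)}$ is positive on the nonzero vectors of the critical cone. This cone contains $N$, so (A3) holds. Thus that theorem is true, despite Discussion 2.1, and its hypotheses imply all the conclusions of Theorem 4.1.

**Corollary 4.1.** *Let $S$ be the cone of positive semidefinite matrices. Assume* (A1), *and suppose that the matrix $g(\overline x_\alpha,\alpha)$ has the same rank for all $\alpha\in A$. Let $Y^\dagger$ be the pseudoinverse of $Y=-g_0(\overline x)$, and let the columns of $E$ span $\ker Y$. Suppose that*

$$\langle d,H_{(\lambda,\mu)}d\rangle+2\big\langle\lambda,(g_0'(\overline x)d)\,Y^\dagger\,(g_0'(\overline x)d)\big\rangle>0$$

*for all $(\lambda,\mu)\in\Lambda_0$ and all $d\ne0$ with $E^*(g_0'(\overline x)d)E=0$ and $h_0'(\overline x)d=0$. Then the conclusions of Theorem 4.1 hold.*

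**Proof.** Take for $\mathcal M$ the negative semidefinite matrices of the given rank. Write matrices in blocks corresponding to the range and the kernel of $Y$. Near $-Y$, the manifold $\mathcal M$ is the zero set of the Schur complement $\varphi(y)=y_{22}-y_{21}y_{11}^{-1}y_{12}$. With this $\varphi$, the displayed condition is (A3). ∎

We finally consider ordinary nonlinear programs, $S=\mathbb R^m_+$. If the active set is constant, Theorem 4.1 applies with $\mathcal M$ the relative interior of a face of $-S$. Condition (A3) then concerns only the common kernel of the gradients of the active constraints, including the equalities.

To allow changes of the active set, assume the strong second-order condition for every multiplier:

$$\langle d,H_{(\lambda,\mu)}d\rangle>0\quad\text{if }(\lambda,\mu)\in\Lambda_0,\ d\ne0,\ h_0'(\overline x)d=0,\ \lambda_i\,g_{0,i}'(\overline x)d=0\ (\forall\,i).\tag{19}$$

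By Kojima's theorem [14], under (19) and the Mangasarian-Fromovitz condition, $(P_\alpha)$ has exactly one stationary point $\overline x_\alpha$ near $\overline x$ for each small $\alpha$. This point is a local minimizer and depends continuously on $\alpha$. Put $I(\alpha)=\{i:g_i(\overline x_\alpha,\alpha)=0\}$.

**Theorem 4.2.** *Let $S=\mathbb R^m_+$ and let the data be of class $C^2$. Assume that the local minimizer $\overline x$ satisfies the Mangasarian-Fromovitz condition and* (19).

(i) *There are $\delta,C>0$ such that, if $\|\alpha\|\le\delta$, $0<\rho\le\delta$ and $I(\cdot)$ is constant on $\mathbb B(\alpha,\rho)$, then*

$$\|\overline x_\beta-\overline x_\alpha\|\le C\rho^{-1/2}\|\beta-\alpha\|\qquad(\forall\,\beta\in\mathbb B(\alpha,\rho)).$$

(ii) *Suppose that a neighbourhood of $0$ is covered by the closures of finitely many sets, each thick near $0$, on each of which $I(\cdot)$ is constant. Then* (1) *holds.*

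**Proof.** We need only consider the finitely many index sets $I$ for which $0$ lies in the closure of $A_I=\{\alpha:I(\alpha)=I\}$. Put $F=f$ and $G=((g_i)_{i\in I},h)$. For $\alpha\in A_I$, let $\nu_\alpha$ consist of the corresponding components of a multiplier. These vectors are bounded near $0$, as in Lemma 2.1. If $0\notin A_I$, let $\nu_0$ be one of their cluster points as $\alpha\to0$.

Every cluster point, completed by zeros, belongs to $\Lambda_0$. So (19) shows that the family is admissible at $0$ on $A_I\cup\{0\}$. Now (i) is (15) with $\kappa=1$.

In case (ii), (15) shows that $\overline x_\alpha$ is Lipschitz near $0$ on each of the given sets, and by continuity on their closures. Let $C$ be a common constant. We join these estimates as in Hager [10]. Starting from one end of a segment near $0$, choose a closure which contains the current point and a later one, and move to the last point of the segment in that closure. No closure is used twice, so the other end is reached in finitely many moves. Adding the estimates gives (1). ∎

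**Example 4.1.** The limits of these results can be seen in programs with variables $(y,t)$ of the form

$$\text{minimize }\Phi(y,\alpha)+t\quad\text{subject to}\quad\Gamma(y,\alpha)-t\le0,\quad-\Gamma(y,\alpha)-t\le0.$$

They satisfy the Mangasarian-Fromovitz condition and amount to minimizing $\Phi+|\Gamma|$.

In (a)-(c) we take $\Phi=\frac12\|y\|^2$ and $\Gamma=\langle b(\alpha),y\rangle-c(\alpha)$, with $b(0)=0$ and $c(0)=0$. Then (19) holds. Both constraints are active at the solution exactly when $|c|\le\|b\|^2$. In that case $y_\alpha=cb/\|b\|^2$, with $y_\alpha=0$ if $b=0$.

(a) *The solution need not be Fréchet differentiable.* Let $b=\alpha\in\mathbb R^2$ and $c=\alpha_2^2$. Both constraints are always active, while their gradients have rank one for $\alpha=0$ and rank two otherwise. Theorem 4.1 applies, and $y_\alpha=\alpha_2^2\alpha/\|\alpha\|^2$. This map is not even piecewise $C^1$, since its directional derivative at $0$ is not piecewise linear. It therefore lies outside the constant rank theory of [15], [18].

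(b) *In Theorem 4.1(iii) the derivative need not be Hölder continuous, even for $C^\infty$ data.* Let $p=1$ and

$$b=\big(e^{-1/\alpha^2}\sin(1/\alpha),\ e^{-1/\alpha^4}\big),\qquad c=b_2^2.$$

Both constraints are always active, and $\|y_\alpha\|\le e^{-1/\alpha^4}$. At $\alpha_k=1/(k\pi)$ we have $\|\dot y_{\alpha_k}\|\ge|b_1'(\alpha_k)|\ge e^{-1/\alpha_k^2}$. Suppose that $\dot y$ is Hölder of order $\gamma\in(0,1]$. Comparing $\dot y_{\alpha_k}$ with the difference quotient of step $e^{-1/\alpha_k^3}$ gives $\|\dot y_{\alpha_k}\|=O(e^{-\gamma/\alpha_k^3})$, a contradiction.

(c) *Thickness cannot be omitted from Theorem 4.1(i), and the exponent in Theorem 4.2(i) is exact.* Let $y\in\mathbb R$, $b=\alpha_2$ and $c=\alpha_1$. This is a reduced form of Robinson's example [20]. Both constraints are active on the cusp $|\alpha_1|\le\alpha_2^2$, where $y_\alpha=\alpha_1/\alpha_2$. For small $\sigma>0$ the cusp contains the ball with centre $(0,\sigma)$ and radius $\rho=\sigma^2/2$. At the centre, the derivative of $y_\alpha$ has norm $(2\rho)^{-1/2}$.

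(d) *In* (A3) *one cannot exempt even a single multiplier.* Let $y,\alpha\in\mathbb R^2$ and

$$b=(\alpha_1,\alpha_2^2),\qquad\Phi=\tfrac12\|y\|^2-\langle b,y\rangle,\qquad\Gamma=\tfrac12(\|y\|^2-\|\alpha\|^2).$$

For $0<\|\alpha\|\le1$ put $\nu=\|b\|/\|\alpha\|-1\in(-1,0]$. The point $y_\alpha=\|\alpha\|\,b/\|b\|$ is the unique minimizer of $\Phi+\nu\Gamma$ and satisfies $\Gamma=0$. Hence it is the unique minimizer of $\Phi+|\Gamma|$, and both constraints are active. At $\alpha=0$ the solution is $0$, and the multipliers correspond to $\nu=\lambda_1-\lambda_2\in[-1,1]$. The Hessian on $N$ is $(1+\nu)I$, so (2) fails only for $\nu=-1$. Yet the solutions at $(0,\sigma)$ and $(\sigma^2,\sigma)$ are at distance at least $\sigma/\sqrt2$, and (1) fails.
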